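\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cf}{\mathbb{C}^{\mathrm f}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gh}{\hat{\mathbb{G}}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Sweep}{\texttt{Sweep}}

\title{Scalable and Complete Motion Planning for\\ Many Independent Limbs on One Shared Joint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many robots consist of limbs attached to a common moving part, such as arms on a torso or tool heads on a gantry. Even \emph{independent} limbs, which cannot hit one another, are coupled through this part. Existing complete planners for general obstacles search a product space whose size is exponential in the number $R$ of limbs. This work shows that the product need not be searched when one degree of freedom is shared. For independent limbs, a connectivity query in the product of the limb roadmaps is decided in time linear in their total size if the shared joint has limits, and in polynomial time if it rotates freely. This gives an exact polynomial-time feasibility test for any number of independent limbs of bounded dimension with compact semi-algebraic free spaces. For a joint with limits, the method also handles single-joint limbs that obstruct each other in a one-sided way, in time polynomial in $R$ and the inverse clearance. Solutions can be exponentially long; on roadmaps over a joint with limits they are generated in polynomial time per step. Two hardness results mark the boundary. With two shared degrees of freedom, or a shared roadmap with one three-way junction, feasibility for independent limbs is PSPACE-complete. With one, the optimal cost is NP-hard to approximate within $2^{R^{1-\epsilon}}$.
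\end{abstract}

\section{Introduction}

A humanoid moves its arms by turning its torso. A gantry moves all its tool heads by advancing its bridge. A turntable moves the workpieces of all the manipulators around it. In each case a few degrees of freedom (DoF) affect every part of the system, and the rest belong to individual limbs.

The roadmap approach to such systems builds one graph per limb and searches their product. Shome et al.~\cite{shome} developed it for two arms as an extension of their asymptotically optimal planner dRRT$^*$, and tested it with a one-joint torso and with a mobile base. Only the small graphs are stored in advance. For $R$ limbs, however, the product has exponentially many vertices, and nothing prevents the search from visiting most of them. This leaves open whether the decomposition can give a running time that provably scales with $R$.

The question is nontrivial even when the limbs cannot touch each other. One limb may prevent the torso from turning left until it has turned right, while another prevents it from turning right until it has turned left. Each limb alone has a solution, but the robot does not. In other instances a solution exists, but the torso must swing back and forth $3^R$ times. A planner that constructs a path vertex by vertex then needs exponential time just to report that there is one.

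This work shows that the answer depends on the shape of the shared configuration space. Call limbs \emph{independent} if they cannot collide with one another. The contributions are as follows.

\begin{itemize}
\item For independent limbs on one shared joint, a query in the product roadmap is decided in time linear in the total size of the limb roadmaps if the joint has limits, and in polynomial time if it rotates freely (Theorems~\ref{thm:path} and~\ref{thm:cycle}).
\item For such limbs with a bounded number of DoF each, the continuous problem is decided exactly in polynomial time when the free spaces are compact and semi-algebraic (Theorem~\ref{thm:exact}). For a joint with limits there is also a sampling-based test that takes $O(R\log^2R)$ time at fixed clearance and confidence (Theorem~\ref{thm:sample}).
\item For a joint with limits, planning at clearance $\delta$ remains polynomial in $R$ and $1/\delta$ for one-DoF limbs with \emph{one-sided} mutual collisions, such as gantry heads that cannot pass each other (Theorem~\ref{thm:onesided}).
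\item With two shared DoF, or a shared roadmap that branches once, the problem for independent limbs is PSPACE-complete (Theorem~\ref{thm:pspace}). With one shared DoF, each of the three costs studied in~\cite{shome} is NP-hard to approximate within $2^{R^{1-\epsilon}}$ (Theorem~\ref{thm:cost}).
\end{itemize}

The algorithms rest on one fact. For each interval of the shared joint there is a single back-and-forth motion that realizes every possible crossing of that interval on roadmaps of a given size. It does not depend on the obstacles. It is extremely long, but it has a short recursive description, and its effect can be computed from that description.

Section~\ref{sec:prior} reviews earlier work and Section~\ref{sec:setup} defines the problem. Section~\ref{sec:found} develops the general method, and Section~\ref{sec:indep} applies it to independent limbs. Section~\ref{sec:analysis} derives the continuous guarantees. Section~\ref{sec:ext} treats colliding limbs, and Section~\ref{sec:limits} proves the hardness results.

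\section{Prior Work}\label{sec:prior}

Motion planning is PSPACE-hard when the number of DoF is part of the input~\cite{reif}, and the general exact algorithms are at least exponential in that number~\cite{ss,canny}. Sharir and Ariel-Sheffi~\cite{sas} exploited the independence of several arms hinged at a common moving point. The exponent of their running time still grows with the number of arms. Polynomial algorithms are known for planar star-shaped mechanisms without obstacles~\cite{shvalb}.

Products of individual roadmaps go back to \v{S}vestka and Overmars~\cite{svestka}. They are searched implicitly by dRRT~\cite{drrt} and dRRT$^*$~\cite{shome}, and finite-sample guarantees are given in~\cite{dayan}. Recent planners build overlapping roadmaps for two arms and a torso~\cite{cheng}, lift paths through a hierarchy of projections~\cite{orthey}, or couple robots only around conflicts~\cite{motes}. These methods handle general collisions between moving parts. None of them comes with a polynomial bound in the number of parts.

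The closest mathematical antecedent is the mountain climbing theorem~\cite{homma,whittaker}, which Goodman, Pach and Yap~\cite{gpy} connected to motion planning. It says that climbers on piecewise linear profiles can go from a common lowest height to a common highest one while always staying level. Equation~\eqref{eq:climb} below is a discrete form of it and is not new. The theorem does not settle queries whose endpoints lie at intermediate heights, and it does not cover climbers that obstruct one another. Buchin, Ophelders and Speckmann~\cite{bos} compute the weak Fr\'echet distance of two curves on a line in linear time, by a greedy treatment of growing ranges that is related to our interval growth. Chen and Chen~\cite{chen} characterize when an entire tensor product of digraphs is weakly connected. Theorem~\ref{thm:cycle} decides whether two given vertices of such a product are connected.

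Several tools used below are standard. Repeated squaring and midpoint recursion are as in Savitch's theorem~\cite{savitch}. The closure properties of two-literal constraints are classical~\cite{jcc}, and connectivity among the solutions of a single 2-CNF formula is polynomial~\cite{gkmp}. Section~\ref{sec:ext} concerns a formula that changes arbitrarily as the shared joint moves. The PSPACE-hardness proofs use constraint logic~\cite{hd} and resemble those for intersections of automata~\cite{kozen,bmmw}.

\section{Problem Setup and Notation}\label{sec:setup}

A robot has a shared configuration $u\in\C_s$ and $R$ limbs with configurations $q_i\in\C_i\subset\mathbb R^d$. The shared joint is \emph{limited} if $\C_s=[0,1]$. It is \emph{rotating} if $\C_s$ is $[0,1]$ with its ends identified. The set $F_i\subseteq\C_s\times\C_i$ consists of the pairs $(u,q_i)$ at which limb $i$ and the shared part are collision-free.

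\begin{definition}[Independent limbs]
The limbs are independent if the composite free space is
\[
\Cf=\{(u,q_1,\dots,q_R):\ (u,q_i)\in F_i\text{ for all }i\}.
\]
\end{definition}

Limbs that can hit each other may be merged into a single limb, in which case $d$ counts the DoF of the group. Independence is assumed throughout, except in Section~\ref{sec:ext} and in the general statements of Section~\ref{sec:found}.

A query consists of $S,T\in\Cf$, with limb coordinates $s_i$ and $t_i$. A solution is a path from $S$ to $T$ in $\Cf$. There are no differential constraints.

\begin{definition}[Clearance]
A solution is $\delta$-clear if every configuration within distance $\delta$ of it, in the maximum norm, is free.
\end{definition}

A solution has $R+1$ component paths, one for the shared part and one per limb. Following~\cite{shome}, its cost is the sum of their lengths, the largest of their lengths, or the Euclidean length of the composite path.

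\section{Algorithmic Foundations}\label{sec:found}

\subsection{Product roadmap}

Let $\B$ be a roadmap for $\C_s$. It is a path for a limited joint, and a cycle of length at least three for a rotating joint. Each limb has an undirected roadmap $\G_i$, and each vertex of $\G_i$ lies over a vertex of $\B$. An edge of $\G_i$ is either \emph{internal}, with both ends over the same vertex, or a \emph{transfer} edge, which lies over an edge of $\B$.

The \emph{product roadmap} $\Gh$ has as vertices the tuples $V=(v_1,\dots,v_R)$ whose entries lie over a common vertex of $\B$. In one step, either every limb stays put or takes an internal edge, or every limb takes a transfer edge over the same edge of $\B$. Let $n$ be the largest number of vertices of a limb roadmap, and $N$ the total number of vertices and edges of all of them. Then $\Gh$ can have up to $n^R$ vertices.

\subsection{Crossing an interval}

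The rest of this section applies to any \emph{layered graph} $\HH$. This is an undirected graph whose vertices are divided into levels $0,\dots,m$, with edges only within a level or between consecutive levels. The product roadmap for a limited joint is an example. Fix $t\ge1$ such that each level has at most $2^t$ vertices, and write $\HH[a,b]$ for the subgraph induced by levels $a,\dots,b$.

Relations are composed from left to right. Let $A_\ell$ relate equal or adjacent vertices of level $\ell$. Let $U_\ell$ relate each vertex of level $\ell$ to its neighbors on level $\ell+1$. For $a\le b$, the \emph{crossing relation} is
\[
X_{a,b}=\{(x,y):\ x\text{ on level }a\text{ and }y\text{ on level }b\text{ are connected in }\HH[a,b]\}.
\]
By definition this is a union over all up-and-down patterns that a walk could follow. The next lemma expresses it with no unions.

\begin{lemma}\label{lem:cross}
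We have $X_{a,a}=A_a^{2^t}$. For $a<b$,
\begin{equation}\label{eq:rec}
X_{a,b}=(QQ^{-1})^{2^t}Q,\qquad\text{where}\quad
Q=\begin{cases}
X_{a,a}\,U_a\,X_{b,b}&\text{if }b=a+1,\\[2pt]
X_{a,b-1}\,X_{a+1,b-1}^{-1}\,X_{a+1,b}&\text{if }b\ge a+2.
\end{cases}
\end{equation}
Hence all crossing relations are obtained from the $A_\ell$ and $U_\ell$ by a sequence of $O((m+1)^2t)$ compositions and inversions that depends only on $m$ and $t$.
\end{lemma}

\begin{proof}
The first identity holds because $A_a$ is reflexive and level $a$ has at most $2^t$ vertices. Every pair in $Q$ is connected in $\HH[a,b]$, so $(QQ^{-1})^{2^t}Q\subseteq X_{a,b}$.

For the converse, call a walk in $\HH[a,b]$ from level $a$ to level $b$ \emph{one-way} if it never visits level $a$ after visiting level $b$. We claim that the ends $x,y$ of a one-way walk are related by $Q$.

If $b=a+1$, the walk changes level exactly once, and the claim follows. If $b\ge a+2$, let $x'$ be the vertex just after its last visit to level $a$, and $y'$ the vertex just before its first visit to level $b$. These lie on levels $a+1$ and $b-1$, and $x'$ occurs no later than $y'$. The part of the walk from $x$ to $y'$ avoids level $b$. The part from $x'$ to $y'$ avoids both $a$ and $b$. The part from $x'$ to $y$ avoids level $a$. The sequence $x,y',x',y$ therefore shows that $(x,y)\in Q$.

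Now take any walk in $\HH[a,b]$ from level $a$ to level $b$. Cut it at its first visit to $b$, at the next visit to $a$, at the next visit to $b$, and so on, omitting the final cut. The pieces are alternately one-way walks and reversals of one-way walks. So the ends are related by $(QQ^{-1})^jQ$ for some $j\ge0$. If $j$ is minimal, no vertex of level $a$ repeats in the witnessing sequence, and so $j\le2^t$. Since $Q\subseteq QQ^{-1}Q$, the exponent can be raised to exactly $2^t$.

Each power in the statement takes $t$ squarings, which gives the count.
\end{proof}

Expanding~\eqref{eq:rec} gives one sequence of up, down and stationary steps. Every pair in $X_{a,b}$ is joined by a walk that follows this sequence. It is the universal motion mentioned in the introduction.

\subsection{Growing the interval}

A query vertex need not lie on an extreme level of its component. The following procedure finds those levels. A test that refers to a nonexistent level fails.

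\medskip
\noindent\textbf{Algorithm 1:} $\Sweep(V)$
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $a$ and $b$ to the level of $V$, and set $W^-\gets V$ and $W^+\gets V$.
\item If $(W^-,Y)\in X_{a,b}U_b$ for some $Y$, set $W^+\gets Y$ and $b\gets b+1$, and go to Line~2.
\item If $(W^+,Y)\in X_{a,b}^{-1}U_{a-1}^{-1}$ for some $Y$, set $W^-\gets Y$ and $a\gets a-1$, and go to Line~2.
\item Return $[a,b]$, $W^-$ and $W^+$.
\end{enumerate}

\begin{lemma}\label{lem:sweep}
$\Sweep(V)$ returns the set of levels met by the component of $V$ in $\HH$. Two vertices $S,T$ are connected if and only if their sweeps return the same interval $[a,b]$ and $(W^-_S,W^+_T)\in X_{a,b}$.
\end{lemma}

\begin{proof}
At all times $W^-$ and $W^+$ lie on levels $a$ and $b$, in the component $K$ of $V$ in $\HH[a,b]$. The vertices of $K$ on level $b$ are exactly those related to $W^-$ by $X_{a,b}$. So Line~2 succeeds if and only if $K$ has an edge to level $b+1$. Likewise, Line~3 succeeds if and only if $K$ has an edge to level $a-1$. When both fail, $K$ is a component of $\HH$. Both assertions follow.
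\end{proof}

The relations may contain exponentially many pairs, so they must be stored implicitly.

\begin{definition}[Succinct family]
A family of relations between levels is \emph{succinct, of size $s$}, if it is closed under composition and inversion, its members and the vertices have descriptions of size at most $s$, and the following take time polynomial in $s$:
\begin{itemize}\setlength{\itemsep}{0pt}
\item composing, inverting, and testing membership;
\item given $x$ and a member $P$, finding $y$ with $(x,y)\in P$ or reporting that none exists;
\item the same search with the added condition $(y,z)\in P'$, for given $z$ and $P'$.
\end{itemize}
\end{definition}

Closure under union is not required. The two families used below are not closed under union, which is why Lemma~\ref{lem:cross} is needed.

\begin{theorem}\label{thm:general}
Suppose that the relations $A_\ell$ and $U_\ell$ are given as members of a succinct family of size $s$. Then a connectivity query in $\HH$ is decided in time polynomial in $m$, $t$ and $s$. If the answer is positive, a connecting walk can be output with polynomial memory and polynomial time per step.
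\end{theorem}

\begin{proof}
Compute the crossing relations by Lemma~\ref{lem:cross}, keeping all intermediate relations, and apply Lemma~\ref{lem:sweep}.

Each vertex found by a sweep is related to an earlier one by a computed relation. So $S$ and $T$ are joined by a chain of at most $2m+1$ related pairs. To expand a pair in a composition $PP'$, find a middle vertex and expand the two halves in order. To expand a pair in an inverse, expand it in the original relation in reverse order. Pairs in $A_\ell$ or $U_\ell$ are output as steps. The depth of the recursion is bounded by the number of computed relations, which gives both bounds.
\end{proof}

\section{Planning for Independent Limbs}\label{sec:indep}

\subsection{A limited joint}

In $\Gh$, each of $A_\ell$ and $U_\ell$ is the product of the corresponding relations of the limb roadmaps. Products of relations are composed and inverted factor by factor. Applying Lemma~\ref{lem:cross} with $2^t\ge n^R$ to $\Gh$ and to each $\G_i$ gives
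\begin{equation}\label{eq:climb}
X_{a,b}(\Gh)=\prod_{i=1}^R X_{a,b}(\G_i).
\end{equation}
For a vertex $V$ and an interval $[a,b]$ containing its level, let $K_i$ be the component of $v_i$ in $\G_i[a,b]$. Say that $V$ \emph{spans} $[a,b]$ if its component in $\Gh[a,b]$ meets both end levels.

\begin{lemma}\label{lem:ends}
If $V$ spans $[a,b]$, then the vertices of its component in $\Gh[a,b]$ on levels $a$ and $b$ are exactly the tuples of $K_1\times\dots\times K_R$ on those levels. In particular, this component has an edge to level $b+1$ if and only if every $K_i$ has one, and similarly for level $a-1$.
\end{lemma}

\begin{proof}
Let $W$ be a vertex of the component on level $a$. Then $w_i\in K_i$ for all $i$. By~\eqref{eq:climb}, the vertices on level $b$ connected to $W$ in $\Gh[a,b]$ are exactly the tuples of $\prod_iK_i$ on that level. The argument for level $a$ is symmetric.
\end{proof}

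For independent limbs, $\Sweep$ thus becomes a simple rule: \emph{add a neighboring level to the interval whenever each limb, on its own, can reach it from within the current interval.}

\begin{theorem}\label{thm:path}
If $\B$ is a path, a connectivity query in $\Gh$ is decided in $O(N)$ time. If a solution exists, one can be output with polynomial memory and polynomial time per step.
\end{theorem}

\begin{proof}
By Lemmas~\ref{lem:sweep} and~\ref{lem:ends}, $S$ and $T$ are connected if and only if their sweeps end with the same interval and the same components $K_1,\dots,K_R$.

Run one graph search per limb, confined to the current interval. Store the edges that lead above it and below it in two lists. A level can be added exactly when the corresponding list is nonempty for every limb. In that case each search resumes from its list. Every edge is handled a constant number of times. Testing the lists costs $O(R)$ per round, and every successful round discovers a new vertex in each limb roadmap. The total time is $O(N)$.

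Product relations, stored as one Boolean matrix per limb, form a succinct family. Theorem~\ref{thm:general} gives the second assertion.
\end{proof}

\subsection{A rotating joint}

A rotating joint may have to make exponentially many full turns, so the interval cannot always be grown to completion.

\begin{theorem}\label{thm:cycle}
If $\B$ is a cycle, a connectivity query in $\Gh$ is decided in time polynomial in $N$.
\end{theorem}

\begin{proof}
Identify $\B$ with $\mathbb Z_m$. Unroll each $\G_i$ into a layered graph with vertices $(v,\ell)$, where $\ell\in\mathbb Z$ and $v$ lies over $\ell\bmod m$. The product of the unrolled graphs is the unrolling of $\Gh$. Hence $S$ and $T$ are connected if and only if a fixed lift of $S$ is connected to some lift of $T$. The preceding lemmas apply to every finite range of levels.

Run $\Sweep$ from a lift of $V\in\{S,T\}$, and interrupt it if $b-a$ reaches $n$. Call $V$ \emph{wide} if this happens and \emph{narrow} otherwise. This takes polynomial time.

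We claim that the lift of a wide vertex spans every interval containing $[a,b]$. Each $K_i$ contains a path from level $a$ to level $b$. Among its first visits to these $n+1$ levels, two are lifts $(v,\ell)$ and $(v,\ell')$ of the same vertex, with $\ell<\ell'$. Concatenate the subpath between them with its translates by positive multiples of $\ell'-\ell$. The result starts in $K_i$, never goes below level $a$, and rises without bound. Symmetrically, there is a walk from $K_i$ that never goes above level $b$ and descends without bound. So each limb can leave any interval containing $[a,b]$ in either direction. The claim follows from Lemma~\ref{lem:ends}, by adding one level at a time.

There are now three cases.

\emph{One of $S,T$ is wide and the other is narrow.} One lifted component is infinite and the other is finite, so the answer is negative.

\emph{Both are narrow.} At most one lift of $T$ has the same final interval as the lift of $S$. If there is one, compare the components $K_i$ as in Theorem~\ref{thm:path}.

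\emph{Both are wide.} Define the displacement of a walk as its number of forward transfer steps minus its number of backward ones. If $S$ and $T$ are connected, there is an integer $D$ such that every $\G_i$ has a walk from its start to its target with displacement $D$. Conversely, suppose that such walks exist. Take the lift of $T$ that lies $D$ levels above the lift of $S$. Choose an interval containing the $R$ lifted walks and the two interrupted sweep intervals. Both lifts span this interval, and they have the same components $K_i$ in it. By Lemma~\ref{lem:ends} they are connected.

It remains to decide whether $D$ exists. If some limb has no walk to its target, it does not. Otherwise the displacements available to limb $i$ form a coset $d_i+p_i\mathbb Z$. Here $d_i$ is the displacement of any one such walk. The number $p_i$ is the greatest common divisor of the displacements of the fundamental cycles in that component of $\G_i$, and it is positive because $S$ is wide. By the Chinese remainder theorem, the cosets intersect if and only if $d_i\equiv d_j\pmod{\gcd(p_i,p_j)}$ for all $i,j$.
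\end{proof}

Any digraph becomes a roadmap over $\mathbb Z_3$ when each arc is subdivided into three edges. Theorem~\ref{thm:cycle} therefore also decides, in polynomial time, whether two vertices lie in the same weak component of the tensor product of any number of digraphs.

\section{Analysis}\label{sec:analysis}

This section passes from roadmaps to the continuous problem. The number $d$ of DoF per limb is fixed, while the total number $1+Rd$ is unbounded.

\subsection{Exact completeness}

We use the following standard facts~\cite{collins,bpr}. In a fixed number of variables, quantifier elimination takes polynomial time. So does the construction of a cylindrical algebraic decomposition adapted to a given semi-algebraic set, with defining formulas for its cells. If $u$ is the first coordinate, each cell lies over a point or an open interval $J$ of the $u$-axis. It is semi-algebraically homeomorphic to $J\times(0,1)^k$, for some $k$, by a map that preserves $u$. Connected semi-algebraic sets are path-connected, and bounded semi-algebraic functions of one variable have one-sided limits.

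\begin{theorem}\label{thm:exact}
Fix $d$. Let the limbs be independent, let the shared joint be limited or rotating, and let each $F_i$ be a compact semi-algebraic set, given by integer polynomials in dense form. Then the existence of a solution for a rational query is decided in time polynomial in the input size.
\end{theorem}

\begin{proof}
Decompose each $F_i$ cylindrically. For a set $c$, write $c_u$ for its fiber over $u$. For two cells $c,c'$ of the same limb, the condition that one of $c_u,c'_u$ meets the closure of the other is a first-order condition on $u$. It changes at polynomially many values.

Cut the $u$-axis at all these values, at the breakpoints of all $R$ decompositions, and at $0$, $1/2$ and $1$. Restrict the cells accordingly. The resulting points and open intervals of $\C_s$ are the vertices of $\B$. For a rotating joint, $0$ and $1$ form one vertex.

The vertices of $\G_i$ are the cells contained in $F_i$. Two cells over the same vertex of $\B$ are joined by an internal edge if their fibers touch in the above sense. A cell over an interval is joined by a transfer edge to each cell over an endpoint that meets its closure. These graphs are built in polynomial time. Two cells over the same vertex are joined by a path of internal edges exactly when their fibers lie in one component of the fiber of $F_i$.

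We need one observation. If $c$ is a cell over $J$ and $u\in\bar J$, then
\begin{equation}\label{eq:fiber}
(\bar c)_u\text{ is a connected subset of }(F_i)_u.
\end{equation}
Indeed, it is the decreasing intersection, as $\eta\to0$, of the closures of the sets $c\cap\{|u'-u|<\eta\}$. These closures are compact, connected and contained in $F_i$.

A vertex $(c_1,\dots,c_R)$ of $\Gh$ defines the \emph{piece} $\{(u,q_1,\dots,q_R):(u,q_i)\in c_i\text{ for all }i\}$. Each piece is homeomorphic to a product of $J$ and open cubes, so it is connected. The pieces partition $\Cf$.

Pieces adjacent in $\Gh$ lie in the same component of $\Cf$. For an internal step, fix $u$ and move each limb within its fiber. For a transfer step from an interval to an endpoint $u$, choose a continuous semi-algebraic section of each $c_i$, and follow all the sections to their limits over $u$. By~\eqref{eq:fiber}, each limb can then move within its fiber to its new cell.

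Conversely, suppose that the closure of the piece $(c_i)$ meets the piece $(c_i')$. Then $\bar c_i$ meets $c'_i$ for every $i$. If the pieces lie over different vertices of $\B$, they are joined by a transfer step. Otherwise~\eqref{eq:fiber} shows that they are joined by internal steps. Hence the union of the pieces in any component of $\Gh$ is closed. These finitely many unions are connected and partition $\Cf$, so they are its components.

Theorem~\ref{thm:path} or Theorem~\ref{thm:cycle} now answers the query.
\end{proof}

\subsection{Sampling}

Let the joint be limited, let $\C_i=[0,1]^d$, and let $0<\delta,p<1$. Put $k=\lceil4/\delta\rceil$. The levels are the multiples of $1/k$ in $[0,1]$, together with the shared coordinates of $S$ and $T$. For each limb draw
\[
\nu=\lceil k^d\ln(Rk^d/p)\rceil
\]
uniform samples from $\C_i$, and add $s_i$ and $t_i$. The vertices of $\G_i$ are the pairs of a level and a sample that lie in $F_i$. Two vertices on equal or consecutive levels are joined if they are within distance $\delta$ and the segment between them lies in $F_i$.

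\begin{theorem}\label{thm:sample}
For independent limbs on a limited joint, building these roadmaps and deciding the query takes $O(Rk\nu^2)$ operations and single-limb collision checks. A positive answer is always correct, and a solution can then be output in polynomial time per step. If a $\delta$-clear solution exists, the answer is positive with probability at least $1-p$.
\end{theorem}

\begin{proof}
The time bounds follow from Theorem~\ref{thm:path}. Each edge of $\Gh$ is a straight segment whose projection for limb $i$ lies in $F_i$, so it is free.

Divide $\C_i$ into $k^d$ equal cubes. The probability that some cube of some limb receives no sample is at most $Rk^de^{-\nu/k^d}\le p$. Suppose that this does not happen.

Choose points $P_0=S,P_1,\dots,P_L=T$ along a $\delta$-clear solution, such that consecutive points are closer than the smallest gap between levels. Round each shared coordinate down to a level, and each limb coordinate to a nearest sample. This fixes $S$ and $T$, and moves every point by at most $\delta/4$. The roundings of $P_j$ and $P_{j+1}$ lie on equal or consecutive levels, and both are within $\delta/2$ of $P_j$. They are therefore within $\delta$ of each other, and the box they span is free. So they are equal or adjacent in $\Gh$.
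\end{proof}

\section{Extension to Colliding Limbs}\label{sec:ext}

Theorem~\ref{thm:general} does not require independence. This section applies it to systems in which every limb may obstruct every other.

Let the joint be limited and let $\C_i=[0,1]$. The sets $F_i$ remain arbitrary. In addition, each pair of limbs has a forbidden set $O_{ij}\subseteq[0,1]^3$, and a free configuration must satisfy $(u,q_i,q_j)\notin O_{ij}$.

\begin{definition}[One-sided collisions]
$O_{ij}$ is one-sided if, for every $(u,x,y)\in O_{ij}$, there are signs $\alpha,\beta\in\{-1,1\}$ such that $(u,x',y')\in O_{ij}$ for all $x',y'\in[0,1]$ with $\alpha(x'-x)\ge0$ and $\beta(y'-y)\ge0$.
\end{definition}

In words, pushing two obstructing joints further in the offending directions never resolves the obstruction. For example, take a gantry whose bridge has position $u$ and carries $R$ heads. Each head avoids arbitrary obstacles. Neighboring heads must keep their order and a minimum spacing, and they may also be tied by cables of bounded length. These conditions are one-sided, and they couple all the heads.

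\begin{theorem}\label{thm:onesided}
Consider one-DoF limbs on a limited joint, with one-sided collisions. Assume a collision checker that tests whether an axis-parallel box lies in $F_i$, or misses $O_{ij}$. There is a deterministic algorithm, with running time polynomial in $R$ and $1/\delta$, that accepts whenever a $\delta$-clear solution exists and accepts only if a solution exists. After accepting, it outputs a solution in polynomial time per step.
\end{theorem}

\begin{proof}
Put $k=\lceil4/\delta\rceil$. Give each coordinate a grid consisting of the multiples of $1/k$ and its start and target values. Let $\HH$ have the free grid configurations as vertices, layered by $u$. Join two of them if each coordinate has equal or consecutive values and the box they span is free.

Every walk in $\HH$ gives a free path. A $\delta$-clear solution gives a walk in $\HH$, by the rounding in the proof of Theorem~\ref{thm:sample}, with every coordinate rounded down and with steps shorter than every grid gap. We may take $t=\lceil R\log_2(k+3)\rceil$. It remains to find a succinct family.

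Encode a grid value $x$ by the Boolean variables $[x\ge c]$, one for each grid value $c$. Valid encodings are described by clauses with at most two literals, and each condition $x\ge c$ or $x\le c$ is a literal or a constant. Consider the relations between tuples $(x_i)$ and $(x'_i)$ that are defined by 2-CNF formulas in these $O(Rk)$ variables.

This family is succinct. A formula has $O(R^2k^2)$ distinct clauses. Inversion renames the variables. To compose, conjoin the two formulas and eliminate the middle variables one at a time by resolution. A resolvent of clauses with at most two literals again has at most two literals. The searches are instances of 2-SAT.

Finally, $A_\ell$ and $U_\ell$ belong to the family. Let $J$ be the closed range of $u$ during the step, a single point in the case of $A_\ell$. Write $c^+$ for the grid value after $c$. Impose the following conditions, together with their copies with $x_i$ and $x_i'$ exchanged.
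\begin{enumerate}\setlength{\itemsep}{0pt}
\item For every $c$, require that $x_i\ge c^+$ implies $x'_i\ge c$. This makes the two values equal or consecutive.
\item If $J\times\{c\}\not\subseteq F_i$, require $x_i<c$ or $x_i>c$.
\item If $J\times[c,c^+]\not\subseteq F_i$, forbid the combination $x_i\le c$ and $x'_i\ge c^+$.
\end{enumerate}
Given the first condition, the other two say exactly that the rectangle spanned for limb $i$ lies in $F_i$.

For two limbs $i,j$, call a pair $(c,c')$ of grid values \emph{bad} if $J\times\{(c,c')\}$ meets $O_{ij}$. By one-sidedness, the box spanned for these limbs meets $O_{ij}$ if and only if one of the four pairs in $\{x_i,x_i'\}\times\{x_j,x_j'\}$ is bad. Also by one-sidedness, every bad pair is the corner of a quadrant consisting entirely of bad pairs. Such a quadrant can be read off from the table of bad pairs. Excluding it takes one two-literal clause for each of the four pairs of variables.

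Theorem~\ref{thm:general} completes the proof.
\end{proof}

\section{Limits of Scalability}\label{sec:limits}

The limbs in this section are again independent. Coordinates are scaled for convenience in the proofs. The clearances in the statements refer to joints rescaled to $[0,1]$.

\subsection{Larger shared spaces}

We use the following result of Hearn and Demaine~\cite{hd}. Take a cubic graph with edge weights in $\{1,2\}$, and call an orientation \emph{legal} if every vertex has incoming weight at least $2$. It is PSPACE-complete to decide whether one given legal orientation can be turned into another by reversing one edge at a time, through legal orientations.

Regard the orientation of each edge as a state in $\{0,1\}$. A \emph{rule} consists of an edge $e$, together with states for its at most four neighboring edges under which both ends of $e$ have incoming weight at least $2$ without $e$. The allowed reversals are exactly the applications of rules. A rule \emph{permits} a state of an edge unless it prescribes the other state. With $R$ edges there are $M\le16R$ rules, which we number $1,\dots,M$.

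\begin{theorem}\label{thm:pspace}
The following problems for independent limbs are PSPACE-complete.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] Feasibility with two shared DoF and one DoF per limb, where each $F_i$ is a union of boxes. Hardness holds even if every solvable instance has an $\Omega(1/R)$-clear solution.
\item[(b)] Connectivity queries in $\Gh$ when $\B$ consists of three paths with a common end.
\end{enumerate}
\end{theorem}

Every connected graph other than a path or a cycle has a vertex of degree at least three. So, if $\B$ is fixed up to subdivision of its edges, Theorems~\ref{thm:path} and~\ref{thm:cycle} cover all the polynomial cases unless $\mathrm P=\mathrm{PSPACE}$.

\begin{proof}
Both problems are in PSPACE, since a walk through product vertices, or through the cells of the grid defined by the box coordinates, can be guessed step by step. Both reductions use one limb for each edge $e$.

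\emph{(a)} Let $\C_s=[0,2M]\times[0,3]$. Its \emph{spine} is $[0,2M]\times[0,1]$. Rule $r$ has the \emph{tooth} $[2r-1,2r]\times[0,3]$, with \emph{tip} $[2r-1,2r]\times[2,3]$. Each limb has range $[0,3]$, and its states are represented by $I_0=[0,1]$ and $I_1=[2,3]$. Let $F_e$ be the union of the following boxes:
\begin{itemize}\setlength{\itemsep}{0pt}
\item the spine times $I_x$, for $x=0,1$;
\item the tooth of $r$ times $I_x$, whenever $r$ permits state $x$ of $e$;
\item the tip of $r$ times $[0,3]$, whenever $r$ reverses $e$.
\end{itemize}
The query places the shared part at $(1/2,1/2)$ and each limb at the midpoint of the interval for its state.

A limb can change state only while the shared part is in the tip of one of its rules. All other limbs then keep their states, which that rule must permit. So a solution gives a sequence of allowed reversals. Conversely, any such sequence is carried out by moving along the center lines of the boxes, with clearance $1/2$ before rescaling.

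\emph{(b)} Let $\B$ have center $o$ and three branches of length $M$, numbered $0,1,2$. An \emph{arch of depth $r$} is a path of $2r$ transfer edges, with its own inner vertices, that runs $r$ steps out along a branch and $r$ steps back.

Limb $e$ has two \emph{home} vertices over $o$, one for each state. Consider a rule $r$ and a state $x$ of $e$ that it permits. Let $x'=1-x$ if $r$ reverses $e$, and $x'=x$ otherwise. Join home $x$ to home $x'$ by a new chain of six arches, lying in branches $0,1,2,0,1,2$. The fourth arch has depth $r$ and the others have depth $1$. The query consists of the homes for the two orientations. To apply rule $r$, all limbs run through their chains for $r$ together.

For the converse, give the homes phase $0$, and give the five junctions of each chain phases $1,\dots,5$, taken modulo $6$. An arch from phase $j$ to phase $j+1$ lies in branch $j\bmod3$. Assign state $x$ to the junctions of phases $1,2,3$ and state $x'$ to those of phases $4,5$. Only a fourth arch can have ends with different states.

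Call a moment \emph{aligned} if all limbs are over $o$ and have the same phase. In the next excursion from $o$, all limbs use arches between phases $j$ and $j+1$, for a common $j$. If both phases are occupied on return, then branch $j\bmod3$ is the only one that all limbs can enter. So they keep using such arches until the next aligned moment.

If $j\ne3$, no state changes. If $j=3$, each limb remains on a single arch, and at the next aligned moment either all have crossed or all are back where they began. Suppose that all have crossed. The shared part has then reached the largest of their depths, and it cannot have exceeded the smallest. So all the depths equal one value $r$, and the states have changed by an application of rule $r$. Thus every solution gives a sequence of allowed reversals.
\end{proof}

\subsection{Path quality}

\begin{theorem}\label{thm:cost}
Consider independent one-DoF limbs on a limited joint, with polygonal sets $F_i$, and queries that have an $\Omega(1/R)$-clear solution.
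\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] There are instances in which the shared joint crosses some interval at least $3^R$ times in every solution.
\item[(b)] For every fixed $0<\epsilon<1$ and each of the three costs, it is NP-hard to approximate the optimal cost within a factor of $2^{R^{1-\epsilon}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $1\le j\le h$, let the \emph{route} $Z_j$ be the polygonal line in the $(u,q)$-plane through
\[
(-h-1,0),\ (j,0),\ (j,1),\ (-j,1),\ (-j,2),\ (h+1,2).
\]
Take a graph on $\{1,\dots,h\}$ with $R$ edges and no isolated vertices. Let $\tau$ be the size of its smallest vertex cover. The limb for an edge $\{j,j'\}$ receives $Z_j$ and a copy of $Z_{j'}$ raised by $3$, joined by vertical segments at $u=\pm(h+1)$. Its free set is the closed $1/4$-neighborhood of this curve in the maximum norm. Every limb starts at $(-h-1,0)$ and ends at $(h+1,2)$. We show that the optimal cost $c^*$ satisfies
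\begin{equation}\label{eq:cost}
3^\tau\le c^*\le(2h+2+7R)\,3^\tau .
\end{equation}

\emph{Lower bound.} For an integer $c\ge1$, a \emph{$c$-traversal} is a time interval in which $u$ passes from at most $-c+1/4$ to at least $c-1/4$, or the reverse. Suppose that each limb stays on one route during a $c$-traversal. Let $J$ be a set of indices of routes in use, all smaller than $c$. We claim that the traversal contains $3^{|J|}$ non-overlapping $1$-traversals.

This is immediate if $J$ is empty. Otherwise let $j=\max J$, and assume by symmetry that the traversal goes from left to right. A limb on $Z_j$ begins on its first horizontal segment and ends on its last. It must pass the right bend, where $u\ge j-1/4$, and later the left bend, where $u\le-j+1/4$. These two moments divide the interval into three $j$-traversals. Induction applies to each of them with $J\setminus\{j\}$, which proves the claim.

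Every solution contains an $(h+1)$-traversal in whose interior $|u|<h+3/4$. No limb can switch routes during it, and the indices of the routes in use form a vertex cover. Each $1$-traversal moves the shared joint by at least $3/2$, and all three costs are at least its total travel. This gives the lower bound.

\emph{Upper bound.} Assign each limb to a route with index in a smallest cover. For a set $J$ of indices smaller than $c$, define a motion $\mu(J,c)$ of the shared joint from $-c$ to $c$. If $J$ is empty, it is monotone. Otherwise let $j=\max J$. Move to $-j$, perform $\mu(J\setminus\{j\},j)$ forward, backward and forward, and then move to $c$.

Limbs on $Z_j$ take their two bends between the three parts. Limbs with larger indices stay on their current horizontal segments, each of which covers $[-j,j]$. By induction the shared joint travels at most $2c\cdot3^{|J|}$, and each limb takes at most $3^{|J|}$ bends of unit length. A limb travels at most $6$ more to enter and leave its route. Taking $J$ to be the cover and $c=h+1$ bounds the sum of lengths, which dominates the other two costs. This solution is $1/4$-clear, and $h\le2R$.

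For (a), take $h=R$ and give limb $j$ only the route $Z_j$. The same two arguments apply with $J=\{1,\dots,R\}$.

For (b), start from a vertex cover instance with $E$ edges and threshold $\kappa$. Apply the construction to $g=E^{\lceil1/\epsilon\rceil}$ disjoint copies of its graph. Then $R=gE$ and $g\ge R^{1-\epsilon}$, and either $\tau\le g\kappa$ or $\tau\ge g\kappa+g$. By~\eqref{eq:cost}, the optimal costs in the two cases differ by a factor of at least $3^g/(2h+2+7R)$. For large $E$ this exceeds $2^g\ge2^{R^{1-\epsilon}}$.
\end{proof}

\section{Discussion}

For independent limbs, one shared degree of freedom does not force a search of the product roadmap. If the joint has limits, each limb explores only its own roadmap and reports whether it can reach the next level on either side. This exchange is enough for a complete feasibility test. A second shared degree of freedom restores the full hardness of motion planning. As the number of limbs grows, the two kinds of platform used in~\cite{shome}, a one-joint torso and a mobile base, thus fall into classes of very different worst-case complexity.

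Feasibility and path quality also separate. Unless $\mathrm P=\mathrm{NP}$, no planner can estimate the optimal cost even roughly in time polynomial in $R$ and $1/\delta$, on instances where feasibility is easy.

The results are theoretical, and no experiments are reported. Arms that can collide in arbitrary ways must still be merged, so the method gives no speedup for a single pair of such arms. It would be useful to find further collision models that admit succinct families, and to extend Theorem~\ref{thm:onesided} to a rotating joint.

\end{document}
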